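\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\title{Generic discrete linear delay systems are relatively controllable from every nonzero input matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For the system $y(r+1)=Ay(r)+By(r-p)+Cu(r)$ in dimension $d$, with delay $p\ge1$, we ask whether one pair $(A,B)$ can be relatively controllable for every input matrix $C$ of a given rank $k$, $1\le k<d$. Without delay this is impossible over $\CC$, and over $\R$ when $k\le d-2$. We prove that with a delay it holds for generic pairs, in $d-k+\max\{\lceil d/k\rceil,p+1\}$ steps. Over $\CC$ no pair is faster. Over $\R$ this time is exact on a nonempty open set of pairs. The least possible rank of $B$ is $\mu=\lceil (d-k)/p\rceil$ over $\CC$, with an explicit parity correction over $\R$. Finally, for a generic pair and a fixed horizon of at least $d+p\mu$ steps, the worst-case control energy of $(A,\eps B)$ has exact order $\eps^{-2\mu}$ as $\eps\to0$. Over $\R$, the lower estimate in this last result assumes that $A$ has a real eigenvalue.
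\end{abstract}

\section{Introduction}\label{sec1}

The following conventions are used in all sections.
\begin{itemize}
\item $\F$ is $\R$ or $\CC$. The integers $d,k,p$ satisfy $1\le k<d$ and $p\ge1$.
\item $\Theta$ is the zero matrix, $I$ is the identity matrix, $M^{\mathsf H}$ is the conjugate transpose of $M$, and $\Z_a^b=\{a,\dots,b\}$.
\item $e_1,\dots,e_d$ are the standard row vectors, and $e_a=0$ for $a\notin\Z_1^d$. The rank of a list of rows is the dimension of their span.
\item A property is \emph{generic} if it holds outside the zero set of a nonzero complex polynomial. It then also holds on an open set of real data of full measure.
\end{itemize}

We consider the control problem
\begin{equation}\label{sys}
\begin{cases}
y(r+1)=Ay(r)+By(r-p)+Cu(r), & r\in\Z_0^{r_1-1},\\
y(r)=\psi(r), & r\in\Z_{-p}^{0},\\
y(r_1)=y^*,
\end{cases}
\end{equation}
where $A,B\in\F^{d\times d}$, $C\in\F^{d\times k}$ and $u(r)\in\F^k$. It is \emph{relatively controllable at time $r_1$} if a control $u$ solving \eqref{sys} exists for all $\F^d$-valued data $\psi$ and $y^*$.

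Controllability criteria usually take $C$ as given. Our question is whether the dynamics can make the choice of $C$ irrelevant:
\begin{quote}
\emph{Can \eqref{sys} be relatively controllable for every input matrix of rank $k$? If so, how much time, how large a rank of $B$, and how much energy does this take?}
\end{quote}
When $B=\Theta$, or more generally when $AB=BA$, a common left eigenvector produces a complex input matrix that fails. A real one fails as well if $k\le d-2$. The question therefore belongs to the noncommutative setting.

Dibl\'{\i}k, Khusainov and R\r{u}\v{z}i\v{c}kov\'a \cite{DKR} treated $A=I$ and $k=1$. There, a controllable system needs exactly $(d-1)(p+1)+1$ steps. Shi, Xie and Luo \cite{SXL} gave a controllability criterion for discrete systems with state delay. Mazanti \cite{Maz} gave one for difference equations with arbitrary delays. His bound on the minimal time shows that $(d-1)(p+1)+1$ steps suffice whenever \eqref{sys} is relatively controllable at all. Mahmudov \cite{Mah} represented the solutions for noncommuting $A,B$ by a kernel $Y_p^{A,B}$. Asadzade and Mahmudov \cite{AM} used this kernel to study a rank condition, a control time depending on $d,k,p$, and a Gramian for \eqref{sys}. Their paper prompted our question. We use its objects but not its Theorem 3.4, which does not hold for all pairs (see Example \ref{ex2}).

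Two lines of work on systems without delay let the input matrix vary. Aguilar and Gharesifard \cite{AG} classify graphs by their controllability from the finite family of binary input vectors. Tr\'elat and Zuazua \cite{TZ} study the best input matrix of rank $k$, whereas we study the worst one.

The closest algebraic result concerns transitive spaces of matrices, that is, linear spaces $\mathcal L$ with $\mathcal Lc=\CC^d$ for every $c\ne0$. Azoff \cite{Az} proved that their least dimension is $2d-1$; see also Davidson, Marcoux and Radjavi \cite{DMR}. For $k=1$ our question asks whether the values of $Y_p^{A,B}$ span such a space, so $2d-1$ is a lower bound for the time over $\CC$. Those results give no upper bound here, because all values of the kernel are generated by only two matrices. We know of no earlier treatment of the question for delay systems.

The answers are expressed by two numbers,
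\begin{equation}\label{numbers}
T_k=d-k+\max\Big\{\Big\lceil\frac dk\Big\rceil,\;p+1\Big\},
\qquad
\mu_k=\Big\lceil\frac{d-k}{p}\Big\rceil .
\end{equation}
In particular, for almost every real pair, every nonzero input vector steers the system in $T_1=\max\{2d-1,d+p\}$ steps. For these pairs the general bound of order $dp$ is replaced by one of order $d+p$, and no controllability hypothesis on $C$ remains.

Section \ref{sec2} collects definitions and elementary lemmas. Section \ref{sec3} proves that $T_k$ is the sharp generic time. Section \ref{sec4} finds the least rank of $B$ over both fields. Section \ref{sec5} estimates the control energy when the delayed term is weak, and Section \ref{sec6} gives examples.

\section{Preliminaries}\label{sec2}

Put $X_n=Y_p^{A,B}(n-p)$. These matrices are determined by
\[
X_n=\Theta\ \ (n<0),\qquad X_0=I,\qquad X_{n+1}=AX_n+BX_{n-p}\ \ (n\ge0).
\]
If $y_\psi$ denotes the solution with history $\psi$ and zero control, then \cite{Mah}
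\begin{equation}\label{rep}
y(T)=y_\psi(T)+\sum_{n=0}^{T-1}X_nCu(T-1-n).
\end{equation}
The series $\sum_nX_n\zeta^n$ is the two-sided inverse of $I-\zeta A-\zeta^{p+1}B$. Hence, for a row $v$, the rows $v_n=vX_n$ satisfy
\begin{equation}\label{rows}
v_n=0\ \ (n<0),\qquad v_0=v,\qquad v_{n+1}=v_nA+v_{n-p}B\ \ (n\ge0).
\end{equation}
In particular, $v_n=vA^n$ for $n\in\Z_0^p$.

\begin{definition}
The \emph{uniform control time} $\tau_k^{\F}(A,B)$ is the least $r_1$ at which \eqref{sys} is relatively controllable for every $C\in\F^{d\times k}$ of rank $k$. It is $\infty$ if no such $r_1$ exists.
\end{definition}

\begin{lemma}\label{crit}
We have $\tau_k^{\F}(A,B)\le T$ if and only if
\[
\rank(v_0,\dots,v_{T-1})>d-k\quad\text{for every nonzero }v\in\F^{1\times d}.
\]
In particular, $\tau_k^{\R}\le\tau_k^{\CC}$ for real pairs.
\end{lemma}

\begin{proof}
By \eqref{rep}, controllability at time $T$ fails exactly when some $v\neq0$ satisfies $v_nC=0$ for all $n<T$. For a given $v$, such a $C$ of rank $k$ exists exactly when these rows have rank at most $d-k$.
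\end{proof}

\begin{lemma}\label{open}
Let the $d\times d$ matrices $L_1,\dots,L_m$ depend polynomially on complex parameters. The parameters for which $\rank(vL_1,\dots,vL_m)>s$ for every complex row $v\ne0$ form a Zariski open set.
\end{lemma}

\begin{proof}
The complement is the image of a closed set under the projection along the projective space of the rows $v$. Such an image is closed \cite{Har}.
\end{proof}

We call $L$ a \emph{weighted shift of order} $m\in\Z$ if $e_aL=c_ae_{a+m}$ for $a\in\Z_1^d$, with $c_a\neq0$ whenever $a+m\in\Z_1^d$. The next lemma is a variant of the transitivity of the Toeplitz matrices \cite[Example 1.5]{DMR}.

\begin{lemma}\label{shift}
Let $0\le s<d$, and let $L_m$ be a weighted shift of order $m$ for each $m\in\Z_{1-d}^{s}$. Then the rows $vL_m$ have rank greater than $s$ for every $v\ne0$.
\end{lemma}

\begin{proof}
Let $a$ be the position of the last nonzero entry of $v$. For $1-a\le m\le\min\{s,d-a\}$, the last nonzero entry of $vL_m$ is in position $a+m$. This gives $\min\{a+s,d\}>s$ independent rows.
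\end{proof}

\section{A rank condition for all input matrices}\label{sec3}

We must show that, for a generic pair, no sequence \eqref{rows} stays long in a proper subspace. Write the recurrence as
\[
v_{n+1}=w_nL,\qquad w_n=(v_n,\;v_{n-p}),\qquad L=\begin{bmatrix}A\\B\end{bmatrix}.
\]
While the rows $w_n$ are independent, their images $v_{n+1}$ can be prescribed freely. We therefore count parameters up to the first dependence that the initial steps do not already force. This is an algebraic form of the step-by-step exposure of a trajectory used for random matrices, for example in \cite{EJ}.

\begin{lemma}\label{first}
Let $s\ge1$, $\sigma\ge0$ and $N\ge s+\max\{p,\sigma+1\}$. Consider \eqref{rows} in dimension $s$, with a fixed nonzero $v_0\in\CC^{1\times s}$. The pairs of complex $s\times s$ matrices for which
\[
\rank(w_0,\dots,w_{N-1})\le s+\sigma
\]
form a set of codimension at least $s-\sigma$.
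\end{lemma}

\begin{proof}
We split the set into finitely many constructible pieces and apply the following observation to each.
\begin{quote}
$(*)$ Suppose that on a piece the rows $w_j$, $j\in J$, are independent, where $J\subset\Z_0^{n-1}$ has $\ell$ elements. Suppose also that $(v_1,\dots,v_n)$ depends polynomially on at most $g$ scalar parameters. Then the piece has codimension at least $s\ell-g$.
\end{quote}
Indeed, once $v_1,\dots,v_n$ are fixed, the equations $w_jL=v_{j+1}$, $j\in J$, are $s\ell$ independent affine conditions on $L$.

Let $m=\rank(v_0,\dots,v_{p-1})$, so that $1\le m\le\min\{p,s\}$. Since $w_j=(v_0A^j,0)$ for $0\le j<p$, the rows $w_0,\dots,w_{m-1}$ are independent. If $m<p$, the monic polynomial $\chi$ of least degree with $v_0\chi(A)=0$ has degree $m$. In that case $\chi$ and $v_1,\dots,v_{m-1}$ determine $v_m,\dots,v_p$.

\textbf{Case 1: $m<p$ and $m\le\sigma$.} Apply $(*)$ with $n=m$, $J=\Z_0^{m-1}$ and $g=s(m-1)+m$. The codimension is at least $s-m\ge s-\sigma$.

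\textbf{Case 2: $m=p$ or $m>\sigma$.} The list
\[
w_0,\dots,w_{m-1},\;w_p,\dots,w_{N-1}
\]
has $N-p+m\ge s+\sigma+1$ members, so it is dependent. Let $w_n$ be its first member that is a combination of the preceding ones. The second half of $w_p$ is $v_0\ne0$, so $n>p$. Put
\[
J=\Z_0^{m-1}\cup\Z_p^{n-1},\qquad \ell=|J|=m+n-p\le s+\sigma .
\]
The two halves of the relation $w_n=\sum_{j\in J}\alpha_jw_j$ are
\begin{equation}\label{two}
v_n=\sum_{j\in J}\alpha_jv_j,\qquad v_{n-p}=\sum_{j=p}^{n-1}\alpha_jv_{j-p}.
\end{equation}
We claim that $(v_1,\dots,v_n)$ depends on at most $s(\ell-2)+\ell$ parameters.
\begin{itemize}
\item Let $m=p$. Then $\ell=n$. By \eqref{two}, the $\ell$ numbers $\alpha_j$ and the other $\ell-2$ rows determine $v_{n-p}$ and $v_n$.

\item Let $m<p$ and $n-p>p$. The sequence is determined by $\chi$, the $\alpha_j$, the rows $v_1,\dots,v_{m-1}$, and the rows $v_j$ with $p<j<n$, $j\ne n-p$. These are $m+\ell+s(\ell-3)$ parameters, and $m\le s$.

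\item Let $m<p$ and $n-p\le p$. The second relation in \eqref{two} says that $v_0\varphi(A)=0$, where $\varphi(z)=z^{n-p}-\sum_{j=p}^{n-1}\alpha_jz^{j-p}$. Thus $\chi$ divides $\varphi$. The monic polynomials $\chi$ and $\varphi/\chi$, together with $\alpha_0,\dots,\alpha_{m-1}$, involve $\ell$ parameters and determine all the $\alpha_j$. It remains to give the $\ell-2$ rows $v_1,\dots,v_{m-1},v_{p+1},\dots,v_{n-1}$.
\end{itemize}
This proves the claim. By $(*)$, the codimension is at least $2s-\ell\ge s-\sigma$.
\end{proof}

\begin{lemma}\label{escape}
A generic pair of complex $d\times d$ matrices has the following property. If $v\neq0$, $s=\rank(v_0,\dots,v_N)<d$ and $s+p\le N\le 2d+p$, then $w_0,\dots,w_{N-1}$ are independent and
\[
(d-s)(N-s)<s .
\]
\end{lemma}

\begin{proof}
Fix such $s,N$ and an integer $\sigma\in\Z_0^{N-s}$. Let $\mathcal S$ be the set of pairs for which there are a row $v\ne0$ and a subspace $W$ of dimension $s$ with
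\[
v_0,\dots,v_N\in W,\qquad \rank(w_0,\dots,w_{N-1})=s+\sigma .
\]
The flags $\CC v\subset W$ form a variety of dimension $s(d-s)+s-1$, and any two of them differ by a change of basis.

Fix the flag given by $v=e_1$ and $W=\operatorname{span}(e_1,\dots,e_s)$. Write the first $s$ rows of $A$ and $B$ as $[A'\ A'']$ and $[B'\ B'']$, with $A',B'$ square. For $n\le N$ we then have $v_n=(v_n',0)$, where $v_n'$ is the sequence \eqref{rows} of $(A',B')$. Moreover,
\[
v_n'A''+v_{n-p}'B''=0,\qquad n\in\Z_0^{N-1}.
\]
For fixed $(A',B')$, these are $(d-s)(s+\sigma)$ independent linear conditions on $(A'',B'')$. Let $c$ be the codimension of the set of pairs $(A',B')$ that give the rank $s+\sigma$. Letting the flag vary, we obtain
\[
\operatorname{codim}\mathcal S\ \ge\ c+(d-s)(s+\sigma)-s(d-s)-(s-1)\ =\ c+(d-s)\sigma-s+1 .
\]
If $s+\sigma<N$, Lemma \ref{first} gives $c\ge s-\sigma$, so the right side is at least $(d-s-1)\sigma+1>0$. If $s+\sigma=N$ and $(d-s)\sigma\ge s$, it is again positive. A generic pair avoids the finitely many sets $\mathcal S$ of these two kinds.

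For such a pair the lemma follows once we know that $\rank(w_0,\dots,w_{N-1})\ge s$. We use induction on $s$. The inequality is clear if $\rank(v_0,\dots,v_{N-1})=s$, which covers $s=1$. Otherwise this rank is $s-1$. The lemma for $s-1$ and $N-1$ then shows that $w_0,\dots,w_{N-2}$ are independent, and their number is $N-1\ge s$.
\end{proof}

\begin{theorem}\label{time}
Let $T_k$ be given by \eqref{numbers}.
\begin{enumerate}
\item[(i)] Every complex pair satisfies $\tau_k^{\CC}(A,B)\ge T_k$.
\item[(ii)] A generic pair satisfies $\tau_k^{\CC}(A,B)=T_k$. Hence almost every real pair satisfies $\tau_k^{\R}(A,B)\le T_k$.
\item[(iii)] The equality $\tau_k^{\R}(A,B)=T_k$ holds on a nonempty open set of real pairs. If $k(p+1)\ge d$, it holds for every generic real pair in which $A$ has a real eigenvalue.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemma \ref{crit} throughout.

\textbf{Necessity of $T_k$ steps.} Let $v$ be a left eigenvector of $A$. The rows $v_0,\dots,v_p$ are multiples of $v$, so $v_0,\dots,v_{d-k+p-1}$ have rank at most $d-k$. Therefore
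\begin{equation}\label{eig}
\tau_k^{\F}(A,B)\ge d-k+p+1\quad\text{if $A$ has an eigenvalue in }\F .
\end{equation}
The second bound comes from the dimension argument of \cite{Az,DMR}. Put $T=d-k+\lceil d/k\rceil-1$. As $v$ varies, the matrices with rows $v_0,\dots,v_{T-1}$ form a subspace of $\CC^{T\times d}$ of dimension $d$. The matrices of rank at most $d-k$ form a closed cone of codimension
\[
k(T-d+k)=k(\lceil d/k\rceil-1)<d
\]
by \cite[Proposition 12.2]{Har}. By the projective dimension theorem, the subspace and the cone have a nonzero common point. Thus $\tau_k^{\CC}>T$, and (i) follows.

\textbf{Sufficiency.} Take a pair as in Lemma \ref{escape} and put $N=T_k-1\le 2d+p$. Suppose that $s=\rank(v_0,\dots,v_N)\le d-k$ for some $v\ne0$. Then $N\ge s+p$, and
\[
(d-s)(N-s)\ge k(\lceil d/k\rceil-1)\ge d-k\ge s .
\]
This contradicts the lemma and proves (ii).

\textbf{Sharpness over $\R$.} If $k(p+1)\ge d$, then $T_k=d-k+p+1$, and (iii) follows from (ii) and \eqref{eig}.

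Assume now that $k(p+1)<d$, and put $N=T_k-2\ge d-k+p$. By (i), every complex pair admits $v\neq0$ with $\rank(v_0,\dots,v_N)\le d-k$. For a generic pair, Lemma \ref{escape} shows that the corresponding rows $w_0,\dots,w_{N-1}$ are independent.

We parametrize such configurations. Take matrices $F,G,H,K$ of sizes
\[
(N+1)\times(d-k),\quad (d-k)\times d,\quad (2d-N)\times 2d,\quad (2d-N)\times d .
\]
Let $v_0,\dots,v_N$ be the rows of $FG$, put $v_n=0$ for $n<0$, and form $w_0,\dots,w_{N-1}$. When these rows and the rows of $H$ are a basis of $\CC^{1\times2d}$, the equations
\[
w_nL=v_{n+1}\ \ (n\in\Z_0^{N-1}),\qquad HL=K
\]
define $L=\Phi(F,G,H,K)$. The map $\Phi$ is rational with real coefficients, and its image contains the generic pair. Its differential is therefore surjective on a nonempty Zariski open set, which contains a real point.

It follows that the images of real points fill a nonempty open set of real pairs. Each of these pairs has a real $v_0\ne0$ with $\rank(v_0,\dots,v_N)\le d-k$, so $\tau_k^{\R}\ge T_k$. Intersecting this set with the generic set of (ii) proves (iii).
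\end{proof}

\begin{remark}
Parts (i) and (ii) remain true if \eqref{sys} contains further terms $B_jy(r-p_j)$ with integer delays $p_j>p$, genericity now referring to all coefficients. The proof of (i) is unchanged. Part (ii) follows from Lemma \ref{open} by specializing to $B_j=\Theta$. Thus only the shortest delay affects the generic time.
\end{remark}

\begin{remark}
Some real pairs are faster than $T_k$. For instance, $\tau_1^{\R}=2$ if $d=2$ and $A$ has no real eigenvalue. We do not determine the minimum of $\tau_k^{\R}$ over all real pairs in general. By \eqref{eig}, it equals $T_k$ when $d$ is odd and $k(p+1)\ge d$.
\end{remark}

The matrix $A$ need not be generic for the uniform time to be finite. Over $\CC$, the only exceptions are the scalar matrices, which include the case $A=I$ of \cite{DKR}.

\begin{proposition}\label{nonscalar}
If $A$ is not a multiple of $I$, then $\tau_1^{\CC}(A,B)\le(d-1)(p+1)+1$ for generic $B$. If $AB=BA$, then $\tau_k^{\CC}(A,B)=\infty$, and for real pairs also $\tau_k^{\R}(A,B)=\infty$ when $k\le d-2$.
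\end{proposition}

\begin{proof}
Commuting matrices have a common left eigenvector. For real matrices, its real and imaginary parts span a common invariant space of dimension at most two. The second statement now follows from Lemma \ref{crit}.

Put $N=(d-1)(p+1)+1$. Let $e_aB_0=e_{a+1}$ for $a\in\Z_1^d$, and let $A_0$ have the single nonzero entry $1$ in position $(d,1)$. For this pair, $(X_n)_{ab}$ counts the walks from $a$ to $b$ of duration $n$ on the cycle $1\to\dots\to d\to1$. Here the last edge takes one step and every other edge takes $p+1$ steps, so a full circuit takes $N$ steps.

A walk shorter than a circuit has duration $m(p+1)$ if $b-a=m\ge0$, and $N+m(p+1)$ if $b-a=m<0$. These $2d-1$ durations are distinct, since $N\equiv1\pmod{p+1}$. Hence $X_0,\dots,X_{N-1}$ include weighted shifts of all orders in $\Z_{1-d}^{d-1}$. By Lemma \ref{shift}, $\tau_1^{\CC}(A_0,B_0)\le N$.

The time $\tau_1^{\CC}$ is unchanged by simultaneous similarity and by $(A,B)\mapsto(cA,c^{p+1}B)$ with $c\ne0$. If $A$ is not scalar, we may assume after a similarity that $A_{d1}=1$. With $G_t=\operatorname{diag}(t,1,\dots,1,t^{-1})$, we have $t^2G_tAG_t^{-1}\to A_0$ as $t\to0$. By Lemma \ref{open}, $\tau_1^{\CC}(t^2G_tAG_t^{-1},B_0)\le N$ for small $t\ne0$. Thus $\tau_1^{\CC}(A,B)\le N$ for one $B$, and by Lemma \ref{open} for generic $B$.
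\end{proof}

\section{The rank of the delayed term}\label{sec4}

The rank of $B$ is the number of scalar signals that must be delayed to realize \eqref{sys}. We now find how small it can be.

\begin{theorem}\label{memory}
Put $\delta=1$ if $\F=\R$, $d$ is even and $k$ is odd, and put $\delta=0$ otherwise. Then
\[
\min\big\{\rank B:\ A,B\in\F^{d\times d},\ \tau_k^{\F}(A,B)<\infty\big\}=\Big\lceil\frac{d-k-\delta}{p}\Big\rceil .
\]
\end{theorem}

\begin{proof}
\textbf{Necessity.} Let $\tau_k^{\F}(A,B)<\infty$ and $m=\rank B$. Write $B=UV$ with $U\in\F^{d\times m}$, and put $\nu=d+mp$. The rows
\[
x_n=(v_n,\;v_{n-1}U,\;\dots,\;v_{n-p}U)\in\F^{1\times\nu}
\]
satisfy $x_{n+1}=x_nP$ for a matrix $P$ that does not depend on $v$. Their initial values $(v,0,\dots,0)$ fill a subspace of dimension $d$. Any $P$-invariant subspace of codimension $c<d$ therefore contains a nonzero initial value, together with its whole trajectory. Lemma \ref{crit} then gives
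\begin{equation}\label{inv}
\nu-c>d-k .
\end{equation}
If $c=d-1$ is available, \eqref{inv} reads $mp\ge d-k$.

A complex matrix has invariant subspaces of every codimension. A real matrix has real invariant subspaces of every even codimension, and of every codimension if it has a real eigenvalue. So $mp<d-k$ is possible only if $\F=\R$, $d$ is even and $P$ has no real eigenvalue. Then $\nu$ is even, hence so is $mp$. Now \eqref{inv} with $c=d-2$ gives $mp=d-k-1$, and $k$ is odd. In all cases $mp\ge d-k-\delta$.

\textbf{Sufficiency.} Put $m=\lceil(d-k-\delta)/p\rceil\le d-1$. If $m=0$, then $\F=\R$, $d$ is even and $k=d-1$. We take $B=\Theta$ and any $A$ without real eigenvalues.

Let $m\ge1$, $\nu=d+mp$ and $f(z)=z^\nu+tz+1$, where $t\neq0$ is real and small. Near each solution $\omega$ of $\omega^\nu=-1$, the polynomial $f$ has one root $\alpha=\omega+t\omega^2/\nu+O(t^2)$, and
\[
\alpha^m=\omega^m\big(1+mt\omega/\nu+O(t^2)\big).
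\]
For small $t\neq0$ these $\nu$ numbers are distinct. Hence the powers $z^{mn}$, $n\in\Z_0^{\nu-1}$, form a basis of $\F[z]/(f)$. If $\nu$ is even, $f$ also has no real root.

Identify rows with polynomials of degree less than $d$. Define real linear maps $A,U,B$, written on the right, by
\[
z^mv=vA+z^d\,(vU),\qquad \deg(vA)<d,\qquad vB=-(1+tz)\,(vU).
\]
The map $U$ is onto the polynomials of degree less than $m$. Thus $\deg(vB)\le m<d$ and $\rank B=m$. Since $z^\nu\equiv-(1+tz)$ modulo $f$, induction on $n$ gives
\[
z^{mn}v\equiv v_n+\sum_{j=1}^{p}z^{d+(j-1)m}\,(v_{n-j}U)\pmod f .
\]
The right side has degree less than $\nu$. So $v_n$ is obtained by reducing $z^{mn}v$ modulo $f$ and then discarding the terms of degree at least $d$.

Let $v\neq0$ and $h=\gcd(v,f)$. The classes $z^{mn}v$, $n\in\Z_0^{\nu-1}$, span the ideal generated by $h$. This ideal has the basis $z^jh$, $0\le j<\nu-\deg h$. Because $h(0)\ne0$, the truncations of the basis elements with $j<d$ are independent. Therefore
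\[
\rank(v_0,\dots,v_{\nu-1})\ge\min\{d,\ \nu-\deg h\}.
\]
If $mp\ge d-k$, this exceeds $d-k$, since $\deg h\le d-1$. Otherwise $\delta=1$ and $mp=d-k-1$ is even. Then $\nu$ is even, so the real divisor $h$ of $f$ has even degree. Hence $\deg h\le d-2$, and the rank again exceeds $d-k$. In both cases $\tau_k^{\F}(A,B)\le\nu$.
\end{proof}

\begin{remark}
Let $k=1$ and $\F=\CC$, and suppose that $p$ divides $d-1$ or that $p\ge d-1$. Then $\nu=T_1$. The explicit real pair above attains the least time and the least rank simultaneously.
\end{remark}

\section{The cost of the control function}\label{sec5}

Fix a horizon $r_1=T$ and put $\eta=y^*-y_\psi(T)$. The Gramian and the control function of \cite{AM} are
\[
\Gamma=\sum_{n=0}^{T-1}X_nCC^{\mathsf H}X_n^{\mathsf H},
\qquad
u^*(r)=C^{\mathsf H}X_{T-1-r}^{\mathsf H}\Gamma^{-1}\eta .
\]
When $\Gamma$ is invertible, $u^*$ solves \eqref{sys} with the least energy $\sum_r\|u(r)\|^2$, namely $\eta^{\mathsf H}\Gamma^{-1}\eta$.

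\begin{definition}
The \emph{worst-case energy} $\mathcal E_k^{\F}(A,B)$ is the supremum of $\|\Gamma^{-1}\|$ over all $C\in\F^{d\times k}$ with $C^{\mathsf H}C=I$. It is $\infty$ if one of these Gramians is singular. Equivalently, with $v$ and $C$ over $\F$,
\begin{equation}\label{min}
\frac1{\mathcal E_k^{\F}(A,B)}=\min_{\|v\|=1,\ C^{\mathsf H}C=I}\ \sum_{n=0}^{T-1}\|vX_nC\|^2 .
\end{equation}
\end{definition}

We ask how fast this energy grows when $B$ is replaced by $\eps B$ and $\eps\to0$. First-order perturbation theory suggests the rate $\eps^{-2}$. Over $\CC$ this turns out to be the generic rate only when $p\ge d-k$.

For matrices $D,M$, let $H_{i,j}$ be the sum of all products of $i$ factors $M$ and $j$ factors $D$. In the notation of \cite{Mah,AM}, it is $\mathcal Q(i+j;i)$ for the pair $(D,M)$. Let $\mathcal H$ be the span of
\[
D^j\ \ (0\le j<d),\qquad H_{i,j}\ \ (1\le i\le\mu_k,\ 0\le j<p).
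\]

\begin{lemma}\label{limit}
For generic $(D,M)$, we have $\dim v\mathcal H>d-k$ for every complex row $v\ne0$.
\end{lemma}

\begin{proof}
By Lemma \ref{open}, one example is enough. Put $q=\min\{p,d-1\}$, $e_aD=e_{a-1}$ and $e_aM=e_{a+q}$ for $a\in\Z_1^d$. Then $D^j$ is a weighted shift of order $-j$.

Let $i\ge1$ and $0\le j<q$. We have $e_aH_{i,j}=c_ae_{a+iq-j}$, where $c_a$ counts the walks from $a$ with $i$ steps $+q$ and $j$ steps $-1$ that stay in $\Z_1^d$. Such a walk exists whenever $a+iq-j\le d$. To construct it, take $\min\{j,a-1\}$ steps down, one step up, the remaining steps down, and the remaining steps up. If any downward steps were postponed, the first upward step goes from $1$ to $1+q\le d$, and fewer than $q$ downward steps follow it. So the walk stays in $\Z_1^d$.

Thus $H_{i,j}$ is a weighted shift of order $iq-j$. Since $q\mu_k\ge d-k$, the space $\mathcal H$ contains weighted shifts of all orders in $\Z_{1-d}^{d-k}$, and Lemma \ref{shift} applies.
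\end{proof}

\begin{theorem}\label{energy}
For a generic pair $(A,B)$ and each fixed $T\ge d+p\mu_k$, there are $c_1,c_2,\eps_0>0$ such that
\[
c_1\,\eps^{-2\mu_k}\le\mathcal E_k^{\CC}(A,\eps B)\le c_2\,\eps^{-2\mu_k},\qquad 0<\eps<\eps_0 .
\]
For a generic real pair, the upper estimate also holds for $\mathcal E_k^{\R}$. So does the lower estimate if $A$ has a real eigenvalue, in particular if $d$ is odd.
\end{theorem}

\begin{proof}
Write $\mu=\mu_k$ and $s=d-k$. We assume that $A$ has distinct nonzero eigenvalues $\lambda_1,\dots,\lambda_d$, and that $(D,M)=(A^{-1},BA^{-1})$ satisfies Lemma \ref{limit}. These conditions are generic, because $(A,B)\mapsto(D,M)$ is a birational involution. Below, $X_n$ is the kernel of $(A,\eps B)$.

\textbf{Splitting of the kernel.} For large $|z|$,
\[
R_\eps(z):=(zI-A-\eps z^{-p}B)^{-1}=\sum_{n\ge0}X_nz^{-n-1}.
\]
Fix $\varrho$ with $0<\varrho<\min_a|\lambda_a|$. By Rouch\'e's theorem, for small $\eps$ the function $\det(zI-A-\eps z^{-p}B)$ has exactly $d$ zeros in $|z|\ge\varrho$. They are simple, and we label them so that $\lambda_a(\eps)\to\lambda_a$. The residue $\Pi_a$ of $R_\eps$ at $\lambda_a(\eps)$ has rank one. For $n\ge0$, the residue theorem gives
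\begin{equation}\label{split}
X_n=\sum_{a=1}^d\lambda_a(\eps)^n\,\Pi_a+F_n,
\qquad
F_n=\frac1{2\pi\mathrm i}\oint_{|z|=\varrho}z^nR_\eps(z)\,dz .
\end{equation}
On this circle, $R_\eps=\sum_{i\ge0}\eps^iz^{-ip}R_0(BR_0)^i$. Since $R_0(z)=-D(I-zD)^{-1}$, we have
\[
R_0(BR_0)^i=(-1)^{i+1}D\sum_{j\ge0}z^jH_{i,j}.
\]
Integrating term by term, we find
\begin{equation}\label{fast}
F_n=\sum_{i\ge(n+1)/p}(-1)^{i+1}\eps^i\,DH_{i,\,ip-n-1}=O\big(\eps^{\lceil(n+1)/p\rceil}\big).
\end{equation}

\textbf{Lower estimate.} The equations $v\Pi_2=\dots=v\Pi_d=0$ are $d-1$ linear conditions, so they have a unit solution $v$. Choose $C$ with $k$ orthonormal columns that annihilates the $s$ rows $v\Pi_1$ and $vF_n$, $0\le n\le s-2$. By \eqref{split}, $vX_nC=vF_nC$ for all $n\ge0$. This vanishes for $n\le s-2$, and by \eqref{fast} it is $O(\eps^{\mu})$ for $n\ge s-1$. The lower estimate follows from \eqref{min}.

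Suppose that $A,B$ and $\lambda_1$ are real. Then $\Pi_1$ and the $F_n$ are real, and conjugation permutes $\Pi_2,\dots,\Pi_d$. Hence $v$ and $C$ can be chosen real.

\textbf{Upper estimate.} Write $\prod_a(z-\lambda_a(\eps))=\sum_{l=0}^dh_l(\eps)z^l$. For $1\le i\le\mu$ and $0\le j<p$, define
\[
K_{i,j}(\eps)=\eps^{-i}\sum_{l=0}^dh_l(\eps)\,X_{ip-j-1+l}.
\]
Only indices in $\Z_0^{T-1}$ occur. The terms $\Pi_a$ of \eqref{split} cancel in this sum, so \eqref{fast} yields
\[
\lim_{\eps\to0}K_{i,j}(\eps)=(-1)^{i+1}D\sum_{l=0}^{\min\{j,d\}}h_l(0)\,H_{i,j-l}.
\]
Since $h_0(0)\ne0$, these limits have the same span as the matrices $DH_{i,j}$ with $1\le i\le\mu$ and $0\le j<p$. Put also $K_{0,j}(\eps)=X_j$ for $0\le j<d$. Their limits $A^j$ span $\CC[A]=D\,\CC[D]$. Altogether, the limits of the $K_{i,j}$ span $D\mathcal H$.

By Lemma \ref{limit}, no matrix $C$ of rank $k$ annihilates $vD\mathcal H$ when $v\ne0$. The set of $(v,C)$ in \eqref{min} is compact. Hence there is $c>0$ such that
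\[
\sum_{i,j}\|vK_{i,j}(\eps)C\|^2\ge c
\]
for all these $(v,C)$ and all small $\eps$. Each $K_{i,j}(\eps)$ is a combination of $X_0,\dots,X_{T-1}$ with coefficients $O(\eps^{-\mu})$. By the Cauchy--Schwarz inequality, the minimum in \eqref{min} is at least $c'\eps^{2\mu}$ for some $c'>0$. Finally, $\mathcal E_k^{\R}\le\mathcal E_k^{\CC}$ for real pairs.
\end{proof}

\section{Numerical examples}\label{sec6}

\begin{example}
The examples of \cite{AM} use $p=1$ and
\[
A=\begin{bmatrix}1&2\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0&1\\1&0\end{bmatrix},
\]
with one particular input vector. For an arbitrary $C=(a,b)^\top$ we find
\[
\det[C\ \ X_1C]=-2b^2,\qquad \det[C\ \ X_2C]=a^2-5b^2 .
\]
These vanish together only when $C=0$. Every nonzero input vector therefore steers this system in $T_1=3$ steps.
\end{example}

\begin{example}\label{ex2}
Consider a ring of three states with one delayed link:
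\[
A=\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix},\qquad
B=\begin{bmatrix}0&0&1\\0&0&0\\0&0&0\end{bmatrix},\qquad
C=\begin{bmatrix}a\\b\\c\end{bmatrix}.
\]
For $p=2$,
\[
[X_0C\ \cdots\ X_4C]=\begin{bmatrix}a&0&0&c&b\\b&a&0&0&c\\c&b&a&0&0\end{bmatrix}.
\]
Columns $1,2,3$ have determinant $a^3$. If $a=0$, columns $5,1,2$ have determinant $b^3$. If $a=b=0$, columns $4,5,1$ have determinant $c^3$. So every $C\ne0$ works in $T_1=5$ steps, and $\rank B=\mu_1=1$. The condition $r_1\ge7$ of \cite[Theorem 3.4]{AM} is thus not necessary here.

For $p=1$, Theorem \ref{memory} requires $\rank B\ge2$, so some input vector must fail. Indeed, for $C=(1,0,1)^\top$ the vectors $X_nC$ alternate between $(1,0,1)^\top$ and $(0,1,0)^\top$. This happens although $C,AC,BC$ are independent, so that the rank condition of \cite[Theorem 3.4]{AM} is satisfied.
\end{example}

\begin{example}
The table compares \eqref{numbers} with the general time bound for $d=7$.
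\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$p$ & 1 & 2 & 3 & 6 & 10\\ \hline
$(d-1)(p+1)+1$ & 13 & 19 & 25 & 43 & 67\\ \hline
$T_1$ & 13 & 13 & 13 & 13 & 17\\ \hline
$\mu_1$ & 6 & 3 & 2 & 1 & 1\\ \hline
$T_2$ & 9 & 9 & 9 & 12 & 16\\ \hline
$\mu_2$ & 5 & 3 & 2 & 1 & 1\\ \hline
\end{tabular}
\end{center}
For a generic real pair with one input and horizon $13$, raising the delay from $1$ to $6$ lowers the order of the worst-case energy from $\eps^{-12}$ to $\eps^{-2}$. In every dimension, $p=d-1$ is the only delay that minimizes both $T_1$ and $\mu_1$.
\end{example}

\section{Conclusion}

For $1\le k<d$ and $p\ge1$, the question of Section \ref{sec1} has the following answers.
\begin{itemize}
\item A generic pair is relatively controllable from every input matrix of rank $k$ in $T_k$ steps. No pair is faster over $\CC$, and over $\R$ the time is exact on a nonempty open set of pairs.
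\item For every nonscalar $A$, a generic delayed term makes every nonzero input vector sufficient.
\item The least rank of $B$ that permits control from every input matrix of rank $k$ is $\mu_k$. The one exception is $\F=\R$ with $d$ even and $k$ odd, where it is $\lceil(d-k-1)/p\rceil$.
\item For a generic pair and a fixed horizon of at least $d+p\mu_k$, the worst-case energy of $(A,\eps B)$ has exact order $\eps^{-2\mu_k}$. This holds over $\CC$, and over $\R$ when $A$ has a real eigenvalue.
\end{itemize}

\end{document}
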